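# Exploration-Free Certification in Linear Bandits via Random Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear bandit learner that pursues reward eventually observes little besides optimal arms, yet clustering agents requires accurate estimates in every direction. For a worst-case preference vector, the best of $K$ arms can retain an exponentially small fraction of the information in the contexts. We show that such preference vectors are exponentially rare in high dimension. Suppose that the contexts are independent of the preference vector, have light tails and nearly equal lengths, and have effective rank $r\ge d^{1/(j+1)}\operatorname{polylog}(dK)$ for a fixed integer $j\ge1$. Then, for all but an $\exp(-r/\operatorname{polylog}(dK))$ fraction of preference directions, the best of $K$ i.i.d. arms retains an $\Omega((\log K)^{-2j})$ fraction of the context second moment in every direction. No density or symmetry is needed. The exponent $2j$ is optimal, and the rank threshold is optimal up to logarithmic factors. A polylogarithmic fraction survives even for deterministic contexts, provided arms offered together have small inner products. Under these conditions, with Gaussian preference vectors, LinUCB certifies agents for clustering without uniform exploration. With an additional separation condition on the arms, batched greedy selection has $O(\log^2T)$ Bayesian regret on a high-probability event.

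## 1 Introduction

Online clustering of linear bandits pools the observations of agents who share a preference vector (Gentile et al., 2014). Deciding whom to pool requires estimates that are accurate in Euclidean norm. Each agent's design matrix must therefore grow in all directions, which low regret alone does not ensure.

Existing algorithms obtain this growth by exploring uniformly or by assuming that the environment perturbs the contexts (Li et al., 2025; Anonymous, 2027). The local-certification method LC-CLUB of Anonymous (2027) is our starting point. That paper proves that convex scores retain an $\Omega(1/\log K)$ fraction of the covariance of fresh Gaussian perturbations. For general i.i.d. arms, its guarantee is exponentially small in $K$. Its Appendix B asks for a general condition on the contexts under which the uniform phase can be dropped.

There is an immediate obstacle. Draw the arms uniformly from $\{\pm d^{-1/2}\}^d$ and take the preference vector $\boldsymbol e_1+\boldsymbol e_2$. Except with probability at most $(3/4)^K$, the optimal arm has equal first and second coordinates. It then reveals nothing about the direction $\boldsymbol e_1-\boldsymbol e_2$. Isotropy and sub-Gaussian tails thus cannot give a useful bound for every preference vector. This example, however, aligns the preference vector precisely with the contexts.

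> *Is the loss of information typical, or is it confined to exceptional preference vectors?*

We show that, under geometric conditions on the contexts, it is confined to a set of exponentially small Gaussian measure. A single random draw of the preference vector can take the place of perturbing every arm in every round.

**Main contributions.** The positive results hold under Assumptions 1–3 below.

- *Information at a typical preference vector.* For a centered Gaussian preference vector, the optimal arms retain a polylogarithmic fraction of the information of uniform exploration, in all directions at once (Theorem 1). The contexts may be discrete or deterministic. The theorem also covers nonzero means, with an explicit loss.
- *The exact rate.* For i.i.d. arms of effective rank $d^\nu$, with $1/\nu$ not an integer and $d$ large, the worst-case fraction is of order $(\log K)^{-2\lfloor1/\nu\rfloor}$ (Theorems 1 and 2).
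- *Certification and learning without forced exploration.* Every policy with small regret inherits this information (Theorem 3). This answers the question of Anonymous (2027) for typical preferences (Theorem 4). It also gives a regret bound for batched greedy selection that needs no randomness in the contexts (Theorem 5).

## 2 Related Work

**Context diversity and information growth.** Table 1 summarizes the closest guarantees. Kannan et al. (2018) and Raghavan et al. (2023) analyze greedy selection under Gaussian context perturbations. The latter also use batches and a prior, as we do, but their information comes from the perturbations. Bastani et al. (2021) assume covariate diversity, and Kim & Oh (2024) derive diversity from regularity of a context density. Slivkins et al. (2025) characterize the asymptotic success of greedy selection in finite models.

Hao et al. (2020) and Papini et al. (2021) show that optimism benefits when the optimal arms span the parameter space. Theorem 3 uses their idea that a low-regret learner inherits the design of the optimal arms. They assume the spanning property, whereas Theorem 1 proves a quantitative form of it.

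**Table 1:** Information retained by reward-oriented selection. The last two rows assume $B=\operatorname{polylog}(dK)$ in Assumption 1.

| Result | Contexts | Preferences | Retained fraction |
|---|---|---|---|
| Wang et al. (2023); Anonymous (2027, Eq. 32) | i.i.d., full rank | all | exponentially small in $K$ |
| Anonymous (2027, Theorem 2) | Gaussian-perturbed | all | $\Omega(1/\log K)$ of the perturbation |
| Kim & Oh (2024) | regular density | all | depends on the density |
| Theorem 1(a) | i.i.d., Assumptions 1–3 | most | $\Omega((\log K)^{-2j})$, sharp |
| Theorem 1(b) | possibly deterministic, Assumptions 1–3 | most | $1/\operatorname{polylog}(dK)$ |

**Conditioning on a random projection.** Hall & Li (1993) show that conditional means given most projections are nearly linear. Leeb (2013) and Steinberger & Leeb (2018) show that conditional covariances are nearly constant, assuming a density and conditions on mixed moments. We borrow from this literature the computation of mean-square errors through two independent copies.

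Constant conditional covariance can fail under our assumptions. We prove a one-sided bound instead, and we need it in a tail of probability about $1/K$. Our thresholds at $d\approx r^j$ resemble the polynomial-degree thresholds of Ghorbani et al. (2021) for kernel regression.

## 3 Model and Assumptions

**Notation.** Let $\phi$ and $\overline\Phi$ be the standard normal density and upper tail. Fix an integer $j\ge1$. Positive constants $c,C$ depend only on $j$ and may change between lines. The constant $C_0$ is sufficiently large in terms of $j$.

A *menu* consists of $K\ge2$ contexts $\boldsymbol x_a=\boldsymbol o+\boldsymbol z_a\in\mathbb R^d$. The common offset $\boldsymbol o$ may be zero and does not affect the ranking of the arms. Let $\mathcal Q$ be a law on menus. For a deterministic sequence of menus, $\mathcal Q$ is its empirical distribution. Write $(\boldsymbol x,\boldsymbol z)$ for a uniformly chosen arm of a menu drawn from $\mathcal Q$. The information collected by one round of uniform exploration is

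$$\boldsymbol\Sigma:=\mathbb E[\boldsymbol x\boldsymbol x^\top],$$

which we assume is finite and positive definite.

The preference vector is $\boldsymbol\theta=\boldsymbol\theta_0+\sigma\boldsymbol Z$, where $\boldsymbol Z\sim\mathcal N(\boldsymbol0,\boldsymbol I)$ is independent of the menus. Given a vector $\boldsymbol\theta'$ and a menu, let $\boldsymbol x^*$ maximize $\boldsymbol x_a^\top\boldsymbol\theta'$, and let $\Delta$ be the difference between the two largest of these $K$ scores. For $\varepsilon>0$, define

$$\boldsymbol G_\varepsilon(\boldsymbol\theta'):=\mathbb E_{\mathcal Q}\big[\boldsymbol x^*\boldsymbol x^{*\top}\mathbf 1\{\Delta\ge\varepsilon\}\big].$$

The assumptions have parameters $B\ge1$, $b\ge0$ and $r>0$. Put

$$\Lambda:=1+\log(KB)+b^2,\qquad \xi:=e^{-C_0\Lambda}/d.$$

**Assumption 1 (Light tails).** For every $\boldsymbol v$, both $Y=\boldsymbol v^\top\boldsymbol x$ and $Y=\boldsymbol v^\top\boldsymbol z$ satisfy

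$$\mathbb E\big[Y^2\mathbf 1\{Y^2>B^2\,\mathbb EY^2\}\big]\le\xi\,\mathbb EY^2 .$$

**Assumption 2 (Effective rank).** We have $\mathbb E[\boldsymbol z\boldsymbol z^\top]\preceq\boldsymbol I/r$ and $r\ge C_0B^2\Lambda^6d^{1/(j+1)}$.

**Assumption 3 (Comparable arms).** Call an arm *regular* if

$$\big|\|\boldsymbol z_a\|-1\big|\le1/(C_0\Lambda)\quad\text{and}\quad|\boldsymbol\theta_0^\top\boldsymbol z_a|\le\sigma b.$$

A menu is regular with probability at least $1-1/(8B^2)$, in one of the following senses.

(a) The offset is constant and the arms are i.i.d. A menu is regular if all its arms are.

(b) The menu law is arbitrary. A menu is regular if all its arms are and $\boldsymbol z_a^\top\boldsymbol z_{a'}\le1/(C_0\Lambda)$ for all $a\ne a'$.

The basic case is $\boldsymbol\theta_0=\boldsymbol0$ and $b=0$, in which the preference direction is uniform.

**Remark 1 (Random contexts).** In the basic case, let the arms be i.i.d. with $\boldsymbol o=\boldsymbol0$ and $\boldsymbol\Sigma=\boldsymbol I/d$. Suppose that $\|\boldsymbol v^\top\boldsymbol x\|_{L_p}\le\kappa p\|\boldsymbol v^\top\boldsymbol x\|_{L_2}$ for all $\boldsymbol v$ and $p\ge2$, with $\kappa$ fixed. Markov's inequality gives Assumption 1 with $B=O(\log(dK))$. Assumption 2 holds with $j=1$ when $d$ is large and $K\le\exp(d^{1/17})$. Assumption 3(a) holds if $\|\boldsymbol x\|=1$.

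This covers the hypercube, the sphere, and the equal mixture of the spheres on two halves of the coordinates. It also covers every centered log-concave law with $\boldsymbol\Sigma=\boldsymbol I/d$. For these, use Borell's moment inequality and the bound $\mathbb P(|\|\boldsymbol x\|-1|>s)\le Ce^{-cs^3\sqrt d}$ for $s\le1$ (Guédon & Milman, 2011).

**Remark 2 (Deterministic contexts).** Assumptions 1 and 2 concern only the pooled collection of arms. In the basic case and the same range of $K$, a typical collection of $\operatorname{poly}(d,K)$ hypercube points satisfies Assumptions 1, 2 and 3(b) however it is partitioned into menus (Appendix A.4). An adversary who does not see $\boldsymbol Z$ may therefore decide which arms compete with each other.

## 4 Information at a Random Preference Vector

**Theorem 1 (Optimal arms are informative).** *Under Assumptions 1–3, set*

$$\varepsilon=\frac{c\sigma}{\sqrt\Lambda},\qquad \varrho=\frac{c\sigma\sqrt r}{B\sqrt\Lambda},\qquad p_0=\exp\Big(-\frac{cr}{B^2\Lambda}\Big),$$

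$$\alpha=c\,e^{-Cb\sqrt\Lambda}\times\begin{cases}(\log K)^{-2j}&\text{in case (a)},\\ B^{-2}\Lambda^{-4j}&\text{in case (b)}.\end{cases}$$

*With probability at least $1-p_0$ over $\boldsymbol\theta$,*

$$\boldsymbol G_\varepsilon(\boldsymbol\theta')\succeq\alpha\boldsymbol\Sigma\qquad\text{for every }\boldsymbol\theta'\text{ with }\|\boldsymbol\theta'-\boldsymbol\theta\|\le\varrho. \tag{1}$$

**Comparison with prior guarantees.** On the hypercube, the general bound of Anonymous (2027) gives a smallest eigenvalue of $d^{-K}$ per round. Theorem 1 gives $c/(d\log^2K)$ for most preference directions. For log-concave laws, a small-ball estimate and a union bound give a fraction $c/K^2$ for every direction. Theorem 1 improves this to $c/\log^2K$ for most directions. The bound is relative to $\boldsymbol\Sigma$ and has no dependence on its condition number.

**Proof sketch.** The least informative direction depends on $\boldsymbol\theta$, so we control the whole matrix at once.

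1. We construct a signed weight on the far Gaussian tail that reproduces all Gaussian moments through degree $2j+1$. Its positive part is only $O((\log K)^{2j})$ times the conditional tail density (Lemma 1).
2. Reweighting the arms by this function of their scores reproduces $\boldsymbol\Sigma$. Only Hermite components of degree at least $2j+2$ contribute to the error, whose squared Frobenius norm is about $d/r^{j+1}$. The tail must therefore carry information in every direction (Lemma 2).
3. Arms in that tail usually win their menus by a margin.
4. The margin makes the conclusion stable under perturbations of $\boldsymbol\theta$. Gaussian isoperimetry then raises its probability from $1/2$ to $1-p_0$.

**Theorem 2 (Sharpness).** *Fix $j\ge1$ and $K\ge8$. For all $k\ge2$ and $d\ge(k+1)^j$, there is a finitely supported law on the unit sphere of $\mathbb R^d$ with $\boldsymbol0\prec\boldsymbol\Sigma\preceq\boldsymbol I/k$ that satisfies Assumption 1 with $b=0$ and $B\le(C\log(dK))^{j/2}$, and has the following property. For $K$ i.i.d. arms and $\boldsymbol\theta\sim\mathcal N(\boldsymbol0,\boldsymbol I)$, with probability tending to one as $k\to\infty$, some $\boldsymbol v\ne\boldsymbol0$ satisfies*

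$$\mathbb E_{\mathcal Q}\Big[\max_{a\text{ optimal}}(\boldsymbol v^\top\boldsymbol x_a)^2\Big]\le C(\log K)^{-2j}\,\boldsymbol v^\top\boldsymbol\Sigma\boldsymbol v .$$

The exponent in Theorem 1(a) is thus optimal. Applying Theorem 2 with $j+1$ shows that this rate fails at $r\approx d^{1/(j+1)}$, so Assumption 2 is tight up to logarithmic factors. Since the support is finite, every policy with sublinear regret obeys the same asymptotic limit on its information.

**Remark 3 (Smoothed preferences).** Suppose that $\mathbb P(|\boldsymbol\theta_0^\top\boldsymbol z|>s\kappa_0\sigma)\le2e^{-s^2}$ for all $s>0$. A union bound permits $b=O(\kappa_0\sqrt{\log(KB)})$, so the mean $\boldsymbol\theta_0$ costs a factor $(KB)^{O(\kappa_0+\kappa_0^2)}$. For isotropic sub-Gaussian arms, $\kappa_0=O(\|\boldsymbol\theta_0\|/(\sigma\sqrt d))$. Perturbing an arbitrary preference vector by a constant fraction of its length therefore makes the loss polynomial in $KB$.

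**Remark 4 (Role of the other assumptions).** None can simply be dropped.

- *Tails.* For arms uniform on the standard basis, the worst coordinate is selected only if all arms equal it. The retained fraction is $d^{1-K}$.
- *Lengths.* Mix $\pm\boldsymbol e_1/\sqrt d$ equally with the unit hypercube on the other coordinates. As $d\to\infty$, a short arm wins with probability at most $(3/4+o(1))^K$, and only short arms reveal $\boldsymbol e_1$.
- *Inner products.* Offer $\sqrt{1-1/d}\,\boldsymbol w+\boldsymbol e_a/\sqrt d$ for $a=1,2$, with a common unit hypercube vector $\boldsymbol w$ on the other coordinates. The same index always wins, so one coordinate is never observed.

## 5 Certification and Learning Without Forced Exploration

In this section, menus are independent across rounds and independent of the preferences. They may be deterministic. The *average law* of several menus is the uniform mixture of their laws. Given the preference vector $\boldsymbol\theta$ and the selected context $\boldsymbol x_t$, the reward is drawn independently, with mean $\boldsymbol x_t^\top\boldsymbol\theta$ and $R$-sub-Gaussian noise. The quantities $\alpha,\varepsilon,\varrho,p_0$ are those of Theorem 1, and $\delta\in(0,1)$.

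**Theorem 3 (Small regret implies information).** *Suppose that the average law of $n\ge CB^4(d+\log(1/\delta))/\alpha^2$ menus satisfies Assumptions 1–3. Fix $\boldsymbol\theta'$ and $\varepsilon'>0$ with $\boldsymbol G_{\varepsilon'}(\boldsymbol\theta')\succeq\alpha\boldsymbol\Sigma$. With probability at least $1-\delta$, every sequence of selections whose regret under $\boldsymbol\theta'$ is at most $\varepsilon'\alpha n/(4B^2)$ satisfies*

$$\sum_{t=1}^n\boldsymbol x_t\boldsymbol x_t^\top\succeq\frac{\alpha n}2\boldsymbol\Sigma .$$

**Local certification.** Consider $u$ agents in $m$ clusters, arriving in an arbitrary fixed sequence of length $T$. Agent $i$ arrives $T_i$ times. Each cluster's preference vector has a Gaussian marginal with covariance $\sigma^2\boldsymbol I$, and the joint law is arbitrary. Contexts have norm at most $L$. Given $\lambda\ge L^2$ and $S,\widetilde\gamma,\lambda_x>0$, set

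$$\ell_T=\log\Big(1+\frac{TL^2}{d\lambda}\Big),\qquad\beta=R\sqrt{d\ell_T+2\log(u/\delta)}+\sqrt\lambda S,$$

$$n_L=\left\lceil C\max\left\{\frac{B^4(d+\log(u/\delta))}{\alpha^2},\ \frac{B^4d\beta^2\ell_T}{\varepsilon^2\alpha^2},\ \frac{\beta^2}{\alpha\lambda_x\widetilde\gamma^2}\right\}\right\rceil. \tag{2}$$

We use LC-CLUB-L (Anonymous, 2027) with this threshold. Each agent runs its own LinUCB, with ridge parameter $\lambda$ and width $\beta$, for $n_L$ rounds. It is then certified and linked to every certified agent whose current personal estimate is within $\widetilde\gamma/2$ of its own. Afterwards it runs LinUCB on the pooled histories of itself and its neighbors.

**Theorem 4 (Certification by LinUCB).** *For each agent with $T_i\ge n_L$, suppose that the average law of its first $n_L$ menus satisfies Assumptions 1–3 and $\boldsymbol\Sigma\succeq\lambda_x\boldsymbol I$, with common parameters and with $\boldsymbol\theta_0$ equal to its cluster's prior mean. Outside an event of probability at most $3\delta+up_0$, the following holds. If the cluster vectors have norm at most $S$ and pairwise distances at least $\widetilde\gamma$, then the links are at all times exactly the pairs of certified cluster mates, and*

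$$\mathrm{Reg}(T)\le2\beta\sqrt{2d\ell_T}\Big(\sum_{i=1}^u\sqrt{\min\{T_i,n_L\}}+\sqrt{mT}\Big). \tag{3}$$

The form of (3) is that of Anonymous (2027). What is new is the threshold (2), which needs no context perturbation. It is polylogarithmic in $K$ when $b=0$ and $B=\operatorname{polylog}(dK)$.

**Greedy selection.** Because (1) holds on a ball, optimism can also be removed. Consider one agent, and divide time into batches of lengths $n_k=2^kn_0$, $k\ge0$. Draw $\widehat{\boldsymbol\theta}_0\sim\mathcal N(\boldsymbol0,\boldsymbol I)$. In batch $k$, always maximize $\boldsymbol x^\top\widehat{\boldsymbol\theta}_k$, and let $\widehat{\boldsymbol\theta}_{k+1}$ be a least-squares estimate from that batch. Let $J=O(\log T)$ be the number of batches entered. Let $p_1$ be the probability that some menu up to time $T$ violates

$$\|\boldsymbol z_a\|\le2,\qquad\boldsymbol z_a^\top(\boldsymbol z_a-\boldsymbol z_{a'})\ge1/2\qquad(a\ne a'). \tag{4}$$

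**Theorem 5 (Regret of batched greedy).** *Suppose that the average law of each complete batch satisfies Assumptions 1–3, with common parameters and $\boldsymbol\Sigma\succeq\lambda_x\boldsymbol I$. Put $\ell=\log(3KT/\delta)$, and let*

$$T\ge n_0\ge C(d+\ell)\max\big\{B^4/\alpha^2,\ R^2/(\alpha\lambda_x\varrho^2)\big\}.$$

*There is an event $\mathcal E$ of probability at least $1-\delta-Jp_0-p_1$ such that*

$$\mathbb E[\mathrm{Reg}(T)\mathbf 1_{\mathcal E}]\le Cn_0\Big(\sigma\sqrt{\log K}+\frac{B\|\boldsymbol\theta_0\|}{\sqrt r}\Big)+\frac{CR^2J\ell\sqrt{\log K}}{\alpha\lambda_x\sigma}.$$

The probability and expectation include the draw of $\boldsymbol\theta$. With the smallest permitted $n_0$, the bound grows as $\log^2T$. For deterministic menus, $n_0$ must also be large enough for Assumption 1 to hold. In Remark 2, $\operatorname{poly}(d,K)$ rounds suffice.

## 6 Conclusion

For light-tailed contexts with comparable arms and polynomial effective rank, exponential information loss occurs only at exceptional preference vectors. At a typical one, the optimal arms alone are informative enough for certification. For i.i.d. arms, the worst-case loss is a power of $\log K$ determined by $\lfloor\log d/\log r\rfloor$, away from the thresholds.

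## A Proofs

### A.1 Information in a Random Half-Space

In this subsection and the next, $\mathbb E$ and $\mathbb P$ applied to contexts refer to the menu and the uniformly chosen arm, with $\boldsymbol Z$ held fixed. For every event $A$ and vector $\boldsymbol v$,

$$\mathbb E[\mathbf 1_A\boldsymbol x\boldsymbol x^\top]\preceq(B^2\mathbb P(A)+\xi)\boldsymbol\Sigma,\qquad\mathbb P\big(|\boldsymbol v^\top\boldsymbol z|>B\|\boldsymbol v\|/\sqrt r\big)\le\xi/B^2. \tag{5}$$

The first bound follows by splitting each quadratic form at the level in Assumption 1. The second follows from that assumption and $\mathbb E(\boldsymbol v^\top\boldsymbol z)^2\le\|\boldsymbol v\|^2/r$.

The Gaussian hazard rate $\phi(s)/\overline\Phi(s)$ is increasing and lies in $[s,s+1]$ for $s\ge0$. Hence

$$\overline\Phi(\tau-s)\le e^{2\tau s}\,\overline\Phi(\tau)\qquad(\tau\ge1,\ s\ge0). \tag{6}$$

**Lemma 1 (Extrapolation from the tail).** *For each $\tau\ge1$, there is a bounded function $\psi$ such that*

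$$\psi(g)\le\frac{C\tau^{4j}}{\overline\Phi(\tau)}\mathbf 1\{g\ge\tau\}. \tag{7}$$

*Moreover, let $F(\rho)=\mathbb E[(\psi(G)-1)(\psi(G')-1)]$, where $G,G'$ are jointly standard normal with correlation $\rho$. Then $|F(\rho)|\le Ce^{9\tau^2}$ for all $\rho$, and*

$$|F(\rho)|\le C\tau^{12j+4}\rho^{2j+2}\qquad\text{if }|\rho|\le1/(2\tau^2). \tag{8}$$

*Proof.* Let $h=1/((2j+1)\tau)$. For $s\in[0,1)$, define the nodes

$$g_i(s)=\tau+(i+s)h\quad(0\le i\le2j),\qquad g_{2j+1}(s)=3\tau+sh.$$

All nodes lie in $[\tau,4\tau]$. The first $2j+1$ lie in $[\tau,\tau+1/\tau)$, and the last is at distance at least $\tau$ from them. Define

$$W_i(s)=\mathbb E\prod_{k\ne i}\frac{G-g_k(s)}{g_i(s)-g_k(s)}.$$

Lagrange interpolation gives $\sum_iW_i(s)P(g_i(s))=\mathbb EP(G)$ for every polynomial $P$ of degree at most $2j+1$.

Each numerator has expected absolute value at most $\mathbb E(|G|+4\tau)^{2j+1}\le C\tau^{2j+1}$. Each denominator has absolute value at least $h^{2j}\tau$. Thus $|W_i(s)|\le C\tau^{4j}$.

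The last weight is negative. Its denominator is positive, and its numerator is the expectation of a product of $2j+1$ factors $G-g_k$ with $g_k>0$. Every even power of $G$ in that product has a negative coefficient, while the odd powers have mean zero.

Set $w(g_i(s))=W_i(s)/h$, set $w=0$ elsewhere, and let $\psi=w/\phi$. The nodes sweep out disjoint intervals, so $w$ is well defined. We have

$$|w|\le C\tau^{4j+1},\qquad\int|w|\le C\tau^{4j},\qquad\int Pw=\mathbb EP(G)\quad(\deg P\le2j+1).$$

The function $w$ can be positive only on $[\tau,\tau+1/\tau)$. There $\phi\ge e^{-3/2}\phi(\tau)\ge e^{-3/2}\tau\overline\Phi(\tau)$, which proves (7).

The moment identities show that $\psi-1$ is orthogonal, under the Gaussian measure, to all polynomials of degree at most $2j+1$. If $\widehat\psi_k$ are its orthonormal Hermite coefficients, Mehler's formula gives

$$F(\rho)=\sum_{k\ge2j+2}\widehat\psi_k^2\rho^k.$$

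In particular, $|F(\rho)|\le\int w^2/\phi\le C\tau^{8j+1}e^{8\tau^2}\le Ce^{9\tau^2}$.

Let $\rho_0=1/(2\tau^2)$. On $[\tau,4\tau]^2$, the ratio of the density of $(G,G')$ at correlation $\rho_0$ to $\phi(g)\phi(g')$ is at most

$$(1-\rho_0^2)^{-1/2}\exp\big(\rho_0gg'/(1-\rho_0^2)\big)\le C.$$

Therefore $F(\rho_0)\le\mathbb E[\psi(G)\psi(G')]\le C(\int|w|)^2\le C\tau^{8j}$. For $|\rho|\le\rho_0$, the series gives $|F(\rho)|\le(\rho/\rho_0)^{2j+2}F(\rho_0)$, which is (8). □

Write $\bar{\boldsymbol z}=\boldsymbol z/\|\boldsymbol z\|$.

**Lemma 2 (Random half-space).** *There is $c_1>0$, depending only on $j$, with the following property. Suppose that (5) holds, that $\tau\ge1$, and that*

$$d\tau^{12j+4}(B^2/r)^{j+1}+d\xi e^{9\tau^2}\le c_1. \tag{9}$$

*Let $A$ be an event that does not depend on $\boldsymbol Z$, with $\mathbb P(A^c)\le1/(8B^2)$ and $\|\boldsymbol z\|\ge1/2$ on $A$. With probability at least $7/8$ over $\boldsymbol Z$,*

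$$\mathbb E\big[\mathbf 1_A\mathbf 1\{\boldsymbol Z^\top\bar{\boldsymbol z}\ge\tau\}\boldsymbol x\boldsymbol x^\top\big]\succeq c_1\overline\Phi(\tau)\tau^{-4j}\boldsymbol\Sigma .$$

*Proof.* Put $\boldsymbol y=\boldsymbol\Sigma^{-1/2}\boldsymbol x$ and $\boldsymbol D=\mathbb E[\mathbf 1_A(\psi(\boldsymbol Z^\top\bar{\boldsymbol z})-1)\boldsymbol y\boldsymbol y^\top]$. With primes denoting an independent copy, Fubini's theorem gives

$$\mathbb E_{\boldsymbol Z}\|\boldsymbol D\|_F^2=\mathbb E\big[\mathbf 1_A\mathbf 1_{A'}F(\bar{\boldsymbol z}^\top\bar{\boldsymbol z}')(\boldsymbol y^\top\boldsymbol y')^2\big].$$

First consider pairs with $|\boldsymbol z^\top\boldsymbol z'|\le B\|\boldsymbol z'\|/\sqrt r$. On $A\cap A'$ they satisfy $|\bar{\boldsymbol z}^\top\bar{\boldsymbol z}'|\le2B/\sqrt r$, which is at most $1/(2\tau^2)$ by (9) when $c_1$ is small. Since $\mathbb E(\boldsymbol y^\top\boldsymbol y')^2=d$, (8) bounds their contribution by $Cd\tau^{12j+4}(B^2/r)^{j+1}$.

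Given the primed copy, the remaining pairs have probability at most $\xi/B^2$ by (5). Again by (5), the conditional expectation of $(\boldsymbol y^\top\boldsymbol y')^2$ restricted to them is at most $2\xi\|\boldsymbol y'\|^2$. They therefore contribute at most $Cd\xi e^{9\tau^2}$.

For small $c_1$, we obtain $\mathbb E_{\boldsymbol Z}\|\boldsymbol D\|_F^2\le1/128$. Hence $\|\boldsymbol D\|_F\le1/4$ with probability at least $7/8$. Also, $\mathbb E[\mathbf 1_A\boldsymbol y\boldsymbol y^\top]\succeq(7/8-\xi)\boldsymbol I\succeq\frac34\boldsymbol I$ by (5). On that event,

$$\mathbb E[\mathbf 1_A\psi(\boldsymbol Z^\top\bar{\boldsymbol z})\boldsymbol y\boldsymbol y^\top]\succeq\tfrac12\boldsymbol I.$$

Apply (7), decreasing $c_1$ if necessary. □

### A.2 Proof of Theorem 1

Rescaling $\boldsymbol\theta$, assume $\sigma=1$.

**Choice of levels.** Let $p=1/16$ in case (a), and $p=c_2B^{-2}\Lambda^{-2j}$ in case (b), where $c_2\le1/16$. Define $\tau_0,\tau,\alpha_0$ by

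$$K\overline\Phi(\tau_0)=p,\qquad\tau=\tau_0+2b+5/\tau_0,\qquad\alpha_0=\tfrac18c_1K\overline\Phi(\tau)\tau^{-4j}.$$

Then $3\le\tau_0^2\le2\log(K/p)$. In case (b), $\tau^2\le C\Lambda\log(e/c_2)$ with $C$ independent of $c_2$. We may therefore fix $c_2$, depending only on $j$, so that in that case

$$8e^{16}B^2p\,\tau^{4j}\le c_1. \tag{10}$$

In both cases we now have $\tau\le C\sqrt\Lambda$.

By (6), $\overline\Phi(\tau)/\overline\Phi(\tau_0)\ge\exp(-4b\tau-10\tau/\tau_0)$. Since $\tau/\tau_0\le6+2b$,

$$\alpha_0\ge c\,p\,e^{-Cb\sqrt\Lambda}\tau_0^{-4j}\ge\alpha\ge e^{-C\Lambda}$$

for suitable constants in the definition of $\alpha$. No constant so far depends on $C_0$. Choose $C_0$ large enough that Assumption 2 and the definition of $\xi$ imply (9), and that

$$1/(C_0\Lambda)\le1/(4\tau^2),\qquad8K^2\xi\le\alpha\le1. \tag{11}$$

The last inequality is ensured by decreasing the constant in $\alpha$ beforehand.

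Say that arm $a$ *leads* if the menu is regular, $\boldsymbol Z^\top\bar{\boldsymbol z}_a\ge\tau$, and $\boldsymbol Z^\top\bar{\boldsymbol z}_{a'}<\tau_0$ for all $a'\ne a$. We first show that, with probability at least $1/2$ over $\boldsymbol Z$,

$$\sum_{a=1}^K\mathbb E[\mathbf 1\{a\text{ leads}\}\boldsymbol x_a\boldsymbol x_a^\top]\succeq2\alpha_0\boldsymbol\Sigma. \tag{12}$$

**Independent arms.** Let $A$ be the event that the uniformly chosen arm is regular. By Markov's inequality, with probability at least $3/4$ over $\boldsymbol Z$,

$$\mathbb P(A,\ \boldsymbol Z^\top\bar{\boldsymbol z}\ge\tau_0)\le1/(4K).$$

The other $K-1$ arms are then all regular and below $\tau_0$ with probability at least $1-1/8-1/4\ge1/2$. They are independent of the chosen arm. Together with Lemma 2, this gives (12) with probability at least $5/8$.

**Arbitrary menus.** Let $A$ be the event that the menu is regular. For two arms of a fixed regular menu, the normalized scores $G,G'$ are standard normal, with correlation $\rho\le\tau^{-2}$ by (11). For $g\ge\tau$ and $\rho>-1$,

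$$\frac{\tau_0-\rho g}{\sqrt{1-\rho^2}}\ge\tau_0-\frac{2g}{\tau^2}.$$

By (6), the conditional probability of $G'\ge\tau_0$ given $G=g$ is therefore at most $e^{4g/\tau}\overline\Phi(\tau_0)$. For $\rho=-1$ it is zero. Integrating and using (6) again gives

$$\mathbb P_{\boldsymbol Z}(G\ge\tau,\ G'\ge\tau_0)\le\overline\Phi(\tau_0)e^{8/\tau^2}\overline\Phi(\tau-4/\tau)\le e^{16}\overline\Phi(\tau_0)\overline\Phi(\tau).$$

Let $A_1$ be the event that the menu is regular, the chosen arm reaches $\tau$, and some other arm reaches $\tau_0$. A union bound and Markov's inequality give $\mathbb P(A_1)\le4e^{16}p\overline\Phi(\tau)$ with probability at least $3/4$ over $\boldsymbol Z$. In that case, (5), (10) and (11) yield

$$\mathbb E[\mathbf 1_{A_1}\boldsymbol x\boldsymbol x^\top]\preceq\tfrac34c_1\overline\Phi(\tau)\tau^{-4j}\boldsymbol\Sigma.$$

Subtract this from the bound of Lemma 2 and multiply by $K$. This gives (12) with probability at least $5/8$.

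**Stability.** Let $\mathcal G$ be the set of vectors $\boldsymbol Z$ satisfying (12). Take $\boldsymbol Z'\in\mathcal G$ and $\boldsymbol\theta'=\boldsymbol\theta_0+\boldsymbol Z'+\boldsymbol v$, where $\|\boldsymbol v\|\le\sqrt r/(B\tau_0)$.

By (5), the menus containing an arm with $|\boldsymbol v^\top\boldsymbol z_a|>1/\tau_0$ have probability at most $K\xi/B^2$. Their contribution to (12) is at most $K(K+1)\xi\boldsymbol\Sigma\preceq\alpha_0\boldsymbol\Sigma$. In every other menu, an arm $a$ that leads for $\boldsymbol Z'$ satisfies

$$\boldsymbol z_a^\top\boldsymbol\theta'\ge\tau-b-2/\tau_0,\qquad\boldsymbol z_{a'}^\top\boldsymbol\theta'\le\tau_0+b+2/\tau_0\quad(a'\ne a).$$

It is therefore optimal for $\boldsymbol\theta'$, with gap at least $1/\tau_0$. Hence $\boldsymbol G_{1/\tau_0}(\boldsymbol\theta')\succeq\alpha_0\boldsymbol\Sigma$.

Finally, $\mathcal G$ has Gaussian measure at least $1/2$. Gaussian isoperimetry (Ledoux & Talagrand, 1991) gives $\mathbb P_{\boldsymbol Z}(\operatorname{dist}(\boldsymbol Z,\mathcal G)\ge s)\le e^{-s^2/2}$. Take $s=\sqrt r/(2B\tau_0)$. Outside this event, every $\boldsymbol\theta'$ within $s$ of $\boldsymbol\theta$ has the form just considered. The bound $\tau_0\le C\sqrt\Lambda$ gives the stated $\varepsilon$, $\varrho$ and $p_0$. □

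### A.3 Proof of Theorem 2

**Construction.** Draw $\boldsymbol\omega$ uniformly from $\{\pm1\}^k$. Take as coordinates all products $\prod_{i\in I}\omega_i$ with $|I|\le j$, including the empty product. There are at most $(k+1)^j$ of them. Append independent signs to reach dimension $d$.

Multiply the coordinates $\omega_1,\dots,\omega_k$ by $\sqrt{(1-1/k)/k}$. Multiply the others by equal positive weights whose squares sum to $1/k$. The resulting $\boldsymbol x$ has unit norm, and $\boldsymbol\Sigma$ is diagonal with entries in $(0,1/k]$.

Every linear form $Y$ in $\boldsymbol x$ is a polynomial of degree at most $j$ in independent signs. Hypercontractivity gives $\|Y\|_{L_p}\le p^{j/2}\|Y\|_{L_2}$ for $p\ge2$ (O'Donnell, 2014, Chapter 9). With $B=ep^{j/2}$, the tail in Assumption 1 is at most $B^2e^{-p}\,\mathbb EY^2$. Taking $p=C\log(dK)$ verifies that assumption.

**The Gaussian maximum.** Let $M$ be the maximum of $K$ independent standard normals, and define $q$ by $\overline\Phi(q)=1/K$. Then $q\ge1$ and $c\log K\le q^2\le2\log K$. The hazard-rate bounds give $\mathbb P(M>q+s)\le e^{-qs}$ for $s\ge0$. For $0\le s\le q$, they give

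$$\mathbb P(M<q-s)\le\exp(-K\overline\Phi(q-s))\le\exp(-e^{qs/2})\le e^{-qs/2}.$$

For $s>q$,

$$\mathbb P(M<q-s)\le2^{-K}e^{-K(s-q)^2/2}\le e^{-q^2-(s-q)^2}\le e^{-qs/2}.$$

Integrating these tails yields $\mathbb E(M-q)^{2j}\le Cq^{-2j}$.

**A poorly observed direction.** Write $\boldsymbol\theta^\top\boldsymbol x=U+V$, where $U=\sum_{i\le k}h_i\omega_i$ collects the coordinates $\omega_1,\dots,\omega_k$. As $k\to\infty$, in probability over $\boldsymbol\theta$,

$$\sum_ih_i^2\to1,\qquad\max_i|h_i|\to0,\qquad\mathbb E_{\boldsymbol x}V^2\to0.$$

The last limit holds because $\mathbb E_{\boldsymbol\theta}\mathbb E_{\boldsymbol x}V^2=1/k$.

Along any sequence with these three properties, the central limit theorem shows that $\max_aU_a$ converges in law to $M$. Every optimal arm has a $U$-value within $2\max_a|V_a|$ of this maximum. All moments of $U$ stay bounded by Khintchine's inequality. Consequently,

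$$\mathbb E_{\mathcal Q}\max_{a\text{ optimal}}(U_a-q)^{2j}\longrightarrow\mathbb E(M-q)^{2j}\le Cq^{-2j}$$

in probability over $\boldsymbol\theta$.

The function $(U-q)^j$ is a polynomial of degree at most $j$ in $\boldsymbol\omega$, so it equals $\boldsymbol v^\top\boldsymbol x$ for some $\boldsymbol v$. Jensen's inequality gives $\boldsymbol v^\top\boldsymbol\Sigma\boldsymbol v=\mathbb E(U-q)^{2j}\ge q^{2j}$. With probability tending to one, the ratio is thus at most $Cq^{-4j}\le C(\log K)^{-2j}$. □

### A.4 From Optimal Arms to Observed Arms

We use clipping with a standard uniform deviation bound. Weinberger (2026, Proposition 3.4) gives a closely related covariance argument.

**Lemma 3 (Uniform deviation).** *Let $\boldsymbol y_1,\dots,\boldsymbol y_n$ be independent. Let $f:\mathbb R\to[0,H]$ be $L_f$-Lipschitz with $f(0)=0$. With probability at least $1-\delta$,*

$$\sup_{\|\boldsymbol v\|=1}\Big|\frac1n\sum_t\big(f(\boldsymbol v^\top\boldsymbol y_t)-\mathbb Ef(\boldsymbol v^\top\boldsymbol y_t)\big)\Big|\le\frac{4L_f}n\Big(\sum_t\mathbb E\|\boldsymbol y_t\|^2\Big)^{1/2}+H\sqrt{\frac{\log(1/\delta)}{2n}}.$$

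*Proof.* Symmetrization and contraction (Ledoux & Talagrand, 1991) bound the expected supremum by $(4L_f/n)\,\mathbb E\|\sum_t\epsilon_t\boldsymbol y_t\|$, where the $\epsilon_t$ are independent signs. Apply Jensen's inequality, followed by the bounded-differences inequality. □

*Proof of Theorem 3.* Let $\boldsymbol y_t=\boldsymbol\Sigma^{-1/2}\boldsymbol x_t^*\mathbf 1\{\Delta_t\ge\varepsilon'\}$ and $f(s)=\min\{s^2,B^2\}$. The tail of the optimal arm is at most the sum of the tails of all $K$ arms. For every unit vector $\boldsymbol v$, Assumption 1 and (11) therefore give

$$\frac1n\sum_t\mathbb Ef(\boldsymbol v^\top\boldsymbol y_t)\ge\alpha-K\xi\ge\frac{7\alpha}8,\qquad\frac1n\sum_t\mathbb E\|\boldsymbol y_t\|^2\le d(B^2+K\xi)\le2dB^2.$$

By Lemma 3 and the lower bound on $n$, with probability at least $1-\delta$ we have $\sum_tf(\boldsymbol v^\top\boldsymbol y_t)\ge3\alpha n/4$ for all unit $\boldsymbol v$.

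A sequence with the stated regret misses the optimal arm in at most $\alpha n/(4B^2)$ rounds with $\Delta_t\ge\varepsilon'$. Deleting these rounds reduces the sum by at most $\alpha n/4$. Each remaining term is at most $(\boldsymbol v^\top\boldsymbol\Sigma^{-1/2}\boldsymbol x_t)^2$. □

*Verification of Remark 2.* Draw $N$ hypercube points independently and put $\boldsymbol y=\sqrt d\,\boldsymbol x$. Let $f(s)=(|s|-B/3)_+^2$. For $B=C\log(dK)$, Hoeffding's inequality gives $\mathbb Ef(\boldsymbol v^\top\boldsymbol y)\le\xi/16$ for all unit $\boldsymbol v$.

Apply Lemma 3 to $\min\{f(s),d\}$ and $\min\{s^2,d\}$. The truncations are inactive because $|\boldsymbol v^\top\boldsymbol y|\le\sqrt d$. For $N\ge Cd^2/\xi^2$, both deviations are at most $\xi/16$ with probability at least $0.99$. The empirical second moments of $\boldsymbol v^\top\boldsymbol y$ then lie in $[1/2,2]$. Since $s^2\le4f(s)$ for $|s|\ge B/\sqrt2$, Assumption 1 follows, and Assumption 2 holds with $r=d/2$.

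For $N=\operatorname{poly}(d,K)$, Hoeffding's inequality also bounds all pairwise inner products by $C\sqrt{\log N/d}\le1/(C_0\Lambda)$ with probability at least $0.99$. Every partition into menus then satisfies Assumption 3(b). □

### A.5 Proof of Theorem 4

By Theorem 1 and a union bound, (1) holds for every agent with $T_i\ge n_L$, except with probability $up_0$. Condition on cluster vectors that have this property and satisfy the norm and separation bounds.

We use two results of Abbasi-Yadkori et al. (2011, Theorem 2 and Lemma 11). For a fixed stream of at most $T$ rounds with one preference vector, the ridge estimate satisfies $\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|_{\boldsymbol V}\le\beta$ throughout, with probability at least $1-\delta/u$. Here $\boldsymbol V$ is the regularized design matrix. Also, $\sum_t\|\boldsymbol x_t\|^2_{\boldsymbol V_{t-1}^{-1}}\le2d\ell_T$.

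**Personal accuracy.** On the confidence event, LinUCB incurs regret at most $2\beta\|\boldsymbol x_t\|_{\boldsymbol V_{t-1}^{-1}}$ per round, and hence at most $2\beta\sqrt{2dn\ell_T}$ over $n$ personal rounds. At $n=n_L$, the second term of (2) makes this at most $\varepsilon\alpha n_L/(4B^2)$. The first term of (2) permits Theorem 3 at level $\delta/u$.

Thus, except with probability $2\delta$, every certified agent has $\boldsymbol V\succeq(\alpha\lambda_xn_L/2)\boldsymbol I$ from certification onward. By the third term of (2), its personal estimate stays at distance less than $\widetilde\gamma/4$ from its preference vector. The triangle inequality then makes every link decision correct.

**Pooled learning.** This step follows Anonymous (2027, Lemmas 4 and 5). The arrival sequence fixes all certification times. There are consequently at most $u$ pools, each consisting of the first few certified members of a cluster, and each is a fixed stream. Their confidence bounds hold simultaneously except with probability $\delta$.

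Admitting an agent adds a positive semidefinite matrix to its cluster's design, which only increases the log-determinant. The potential bound $2d\ell_T$ therefore still applies to the certified rounds of each cluster. Cauchy–Schwarz within and across clusters bounds their regret by $2\beta\sqrt{2dmT\ell_T}$. Adding the personal rounds gives (3). □

### A.6 Proof of Theorem 5

**Lemma 4 (Small gaps are rare).** *For a fixed menu satisfying (4) and every $s>0$,*

$$\mathbb P_{\boldsymbol\theta}(\Delta\le s)\le(4s/\sigma)\big(1+\sqrt{2\log K}\big).$$

*Proof.* Let $A_a$ be the set of $\boldsymbol Z$ for which arm $a$ is optimal, and write its Gaussian measure as $\pi_a=\overline\Phi(q_a)$. Ties have probability zero, so $\sum_a\pi_a=1$. By (4), arm $a$ wins by at least $s$ on $A_a+(2s/\sigma)\boldsymbol z_a$.

The shift has norm at most $4s/\sigma$. By the Neyman–Pearson lemma, the shifted set has measure at least $\overline\Phi(q_a+4s/\sigma)$. This is at least

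$$\pi_a-(4s/\sigma)\,\pi_a\big(1+\sqrt{2\log(1/\pi_a)}\big).$$

For $q_a\ge0$, this follows from $\phi(q_a)\le(q_a+1)\pi_a$ and $q_a^2\le2\log(1/\pi_a)$. For $q_a<0$, it follows from $\phi\le1/2\le\pi_a$. Summing over $a$ and applying Jensen's inequality bounds $\mathbb P(\Delta<s)$. A limit from above gives the claim. □

*Proof of Theorem 5.* Apply Theorem 1 to $\widehat{\boldsymbol\theta}_0$ for the first batch. Assumption 3 remains valid when the prior mean is zero. Apply the theorem to $\boldsymbol\theta$ for each later complete batch. These applications fail with total probability at most $Jp_0$.

Suppose that $k=0$ or $\|\widehat{\boldsymbol\theta}_k-\boldsymbol\theta\|\le\varrho$. The menus of batch $k$ are independent of $\boldsymbol\theta$ and the earlier history, and the selections have zero regret under $\widehat{\boldsymbol\theta}_k$. By Theorem 3, a complete batch has design at least $(\alpha\lambda_xn_k/2)\boldsymbol I$, except with probability $\delta/(3T)$.

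Now condition also on all menus. The batch design is then fixed, and its noise variables are independent. Hence $\widehat{\boldsymbol\theta}_{k+1}-\boldsymbol\theta$ is sub-Gaussian in every unit direction, with variance proxy

$$s_k^2=2R^2/(\alpha\lambda_xn_k).$$

A net argument gives $\|\widehat{\boldsymbol\theta}_{k+1}-\boldsymbol\theta\|\le Cs_k\sqrt{d+\ell}\le\varrho$, except with probability $\delta/(3T)$. This continues the induction.

A union bound over at most $KT$ arms also gives

$$|\boldsymbol z^\top(\widehat{\boldsymbol\theta}_{k+1}-\boldsymbol\theta)|\le e_k:=Cs_k\sqrt\ell$$

for all $k$ and all arms of batch $k+1$ with $\|\boldsymbol z\|\le2$, except with total probability $\delta/3$. Let $\mathcal E$ be the event that none of these failures occurs and that (4) holds throughout.

On $\mathcal E$, a round $t$ of batch $k+1$ has regret at most $2e_k\mathbf 1\{\Delta_t\le2e_k\}$, where $\Delta_t$ is the gap under $\boldsymbol\theta$. In taking expectations, replace $\mathbf 1_{\mathcal E}$ by the indicator that this round's menu satisfies (4). The menu is independent of $\boldsymbol\theta$, so Lemma 4 bounds the batch's contribution by

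$$\frac{Cn_{k+1}e_k^2\sqrt{\log K}}\sigma\le\frac{CR^2\ell\sqrt{\log K}}{\alpha\lambda_x\sigma}.$$

In the first batch, a round has regret at most $2\max_a|\boldsymbol\theta^\top\boldsymbol z_a|$. On menus satisfying (4), the Gaussian part of this maximum has expectation at most $C\sigma\sqrt{\log K}$. By Assumptions 1 and 2, the batch average of $\mathbb E\max_a(\boldsymbol\theta_0^\top\boldsymbol z_a)^2$ is at most $(B^2+K\xi)\|\boldsymbol\theta_0\|^2/r$. Summing over batches completes the proof. □

## B Limitations and Future Directions

**Scope.** The guarantees concern most preference vectors and contexts chosen without knowledge of them. The Gaussian-context theorem of Anonymous (2027) covers every preference vector, adaptive adversaries and all dimensions, so neither result contains the other. Our constants are large, and the theorems give no useful bound at the dimension $d=10$ used in that paper's experiments.

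**Rates that remain open.** Theorem 2 establishes sharpness only for i.i.d. arms with a centered prior. We do not know whether the larger polylogarithmic loss for arbitrary menus is necessary. We also do not claim that the threshold (2) or the regret bounds are optimal. In particular, the second term of (2) waits for LinUCB's worst-case regret to become small, and a direct analysis of its early rounds might reduce it.
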